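# Oblique Lines in 2-D SSMs: A Cube-Root Law for Diagonal Spatial Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A spatial layer should be able to follow a line in any direction. The 2-D SSM layer of Baron, Zimerman and Wolf, which uses diagonal system matrices, follows a horizontal, vertical or diagonal line with one state per axis. We determine what the other directions cost. At fixed accuracy, a line of slope $s\in[0,1]$ on an $L\times L$ grid requires state size $\Theta\big(1+(Ls(1-s))^{1/3}\big)$, uniformly in $s$ and $L$. The lower bound allows arbitrary complex parameters, including unstable ones. Oblique lines are also the worst case for diagonalization: every contractive dense Roesser model of fixed size can be approximated by a diagonal one with $O(L^{1/3})$ states, and this order is optimal. Finally, the exponent depends on the parameterization. It is $1/3$ under spectral normalization, $1/2$ when stability is enforced through the absolute values of the entries, and $1$ for real parameters.

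## 1 Introduction

Diagonal system matrices are a standard way to make state space layers fast. In one dimension they cost essentially nothing in expressiveness, since almost every complex matrix is diagonalizable [7]. The 2-D SSM layer [1] adopts the same device for Roesser's model [13], citing its success on sequences. Here, however, four matrices must be diagonal at once. An exact reduction is generally impossible, because polynomials in two variables rarely factor. This leaves open how many states an approximate reduction needs.

Directions provide a concrete test. Baron et al. point out that their layer can focus on horizontal, vertical or diagonal dependencies. They also observe that their normalization favors the diagonal, and leave the choice of an optimal normalization open. We ask: *how large must the layer be to draw a line in any other direction?*

**Our main contribution** is an answer that is sharp up to constants, with three parts. (i) A line of slope $s$ needs state size of order $1+(Ls(1-s))^{1/3}$, so the directions singled out in [1] are exactly those of bounded cost. (ii) The worst-case price of diagonalizing a contractive Roesser model of fixed size is $\Theta(L^{1/3})$. (iii) For lines, bounding the spectral norm is an optimal normalization, losing only a constant factor against unrestricted parameters. Under the divide-by-two normalization of [1], every fixed oblique direction needs at least $L^{1-o(1)}$ states.

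## 2 Background and Notations

**Roesser's model.** We use the recurrence in the form in which it is unrolled in [1], with zero initial states:
$$
\begin{aligned}
x^h_{n,j}&=A_1x^h_{n-1,j}+A_2x^v_{n-1,j}+B_1u_{n,j},\\
x^v_{n,j}&=A_3x^h_{n,j-1}+A_4x^v_{n,j-1}+B_2u_{n,j},\qquad y_{n,j}=C_1x^h_{n,j}+C_2x^v_{n,j}.
\end{aligned}
$$
Put $A=\begin{pmatrix}A_1&A_2\\A_3&A_4\end{pmatrix}$ and stack $B$ and $C$ accordingly. Then $y=K*u$, where
$$
\sum_{n,j\ge0}K_{n,j}z^nw^j=C(I-ZA)^{-1}B,\qquad Z=\operatorname{diag}(zI,wI).\tag{1}
$$
The model has *size* $d$ if each $A_k$ is $d\times d$. It is *contractive* if $\|A\|\le1$ in spectral norm.

**Modes.** A *mode* is a model of size one, with scalar entries $a_1,\dots,a_4$. A diagonal layer of state size $N$ is a sum of $N$ modes. The denominator of a mode in (1) is
$$
\Delta(z,w)=1-a_1z-a_4w+(\det A)zw .
$$
Multiplying the two rows of $A$ by $\lambda_1,\lambda_2$ multiplies the kernel by $\lambda_1^n\lambda_2^j$. The array $\lambda_1^n\lambda_2^j$ is itself a mode: take
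$$
A=\begin{pmatrix}\lambda_1&0\\ \tau&\lambda_2\end{pmatrix},\qquad B=(1,0)^T,\qquad C=(1,\lambda_2/\tau).\tag{2}
$$
If $|\lambda_1|,|\lambda_2|<1$, this mode is contractive for small $\tau>0$.

### 2.1 Notation

Arrays are compared on the grid $0\le n,j<L$ in the norm $\|K\|=\|K\|_F/\sqrt L$. The *$n$-th slice* of $K$ is the sequence $(K_{n,j})_j$. We let $N_\varepsilon(T)$ be the least number of complex modes whose sum $K$ satisfies $\|K-T\|\le\varepsilon$. When the modes must be contractive we write $N^c_\varepsilon(T)$. The symbol $\lesssim$ hides a constant factor.

The anti-aliased line of slope $s$ is
$$
T^s_{n,j}=\psi(j-sn),\qquad \psi(x)=\max(0,1-|x|).
$$
By transposition it suffices to treat $0\le s\le1$. For these slopes $\frac12\le\|T^s\|^2\le1$.

### 2.2 Other related work

**Expressiveness in one dimension.** François, Orvieto and Bach [6] give matching bounds for approximating a long delay, and Ran-Milo et al. [12] separate real from complex parameters. Diagonality is known to restrict input-dependent models [14]. Our separation holds already for convolutions, where it has no one-dimensional counterpart.

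**Directional spatial layers.** Baron et al. [1] separate their layer from S4ND [9] by kernel rank. The closest later work we know is pLSTM [10]. It notes that the factor $1/2$ confines a mode's propagation to the diagonal, and steers propagation in other directions by normalizing absolute column sums. These observations concern a single transition matrix. We bound arbitrary sums of modes, with cancellation allowed. For constant gates, Theorem 4.3 shows that column-sum normalization cannot do better than $L^{1/2}$ states.

**Classical tools.** Our building block is a damped form of the first-order all-pass fractional delay [15], also known as the box scheme. The $n^{1/3}$ spreading of second-order transport schemes is classical [3]. We also use superpositions of Gaussian beams [11], Maurey's sampling argument [16], Prony's idea of an annihilating polynomial, and a resolvent estimate of Davies and Simon [5].

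## 3 Method

### 3.1 A Mode as a Beam

For $p>0$, $q\in\mathbb R$ and $h\ge0$, consider the damped Householder reflection
$$
A=I-\frac{vv^T}{\kappa},\qquad v=(\sqrt p,-1)^T,\qquad \kappa=\frac{1+p}{2}+h+iq,\tag{3}
$$
with $B^T=C=(1,0)$. Its generating function is $1/(1-z\nu(w))$, where $\nu(w)=a_1+a_2a_3w/(1-a_4w)$. Since $|a_4|=|1-1/\kappa|<1$, the $n$-th slice has Fourier series $\nu(e^{ix})^n$. Substituting the entries gives
$$
\frac{1+\nu}{1-\nu}=\frac1p\Big(\frac{1+w}{1-w}+2h+2iq\Big).\tag{4}
$$

**Lemma 3.1.** *Let $p,|q|\le M$ and $h\le1$. The mode (3) is contractive. With $c,x_0>0$ and the implied constant depending only on $M$,*
$$
|\nu(e^{ix})|\le e^{-cphx^2}\qquad(|x|\le4),\tag{5}
$$
$$
\log\nu(e^{ix})=ipx-ipqx^2-phx^2+O\big(p(|1-p|+|q|+h)|x|^3\big)\qquad(|x|\le x_0).\tag{6}
$$

*Proof.* The matrix $A$ is normal, with eigenvalues $1$ and $1-(1+p)/\kappa$. The latter has modulus at most one because $\operatorname{Re}\kappa\ge(1+p)/2$. By (4),
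$$
1-|\nu(e^{ix})|^2=\frac{8ph}{(p+2h)^2+(2q+\cot(x/2))^2}\gtrsim phx^2,
$$
which gives (5). Equation (4) also gives
$$
\log\nu(e^{ix})=2i\arctan\frac Y2,\qquad Y=\frac{pX}{1+(q-ih)X},\qquad X=2\tan\frac x2 .
$$
Expanding yields the three leading terms of (6). The remainder divided by $px^3$ is analytic in $(p,q,h,x)$ for small $x$, including at $p=0$. It vanishes at $(p,q,h)=(1,0,0)$, where $\nu(w)=w$. This gives the error term. ∎

### 3.2 From Beams to Lines

We describe the idea here and give the proofs in the appendices. Take $p=s$ and $q=0$. By (6), the phase of $\nu^L$ agrees with that of an exact shift on a frequency band of width about $(Ls(1-s))^{-1/3}$. We choose $h$ just large enough to suppress frequencies outside this band. Multiplying the rows of $A$ by phases moves the band, and about $(Ls(1-s))^{1/3}$ bands cover the spectrum of the line.

The obstruction is geometric. The spectrum of the line concentrates near the curve $(z,w)=(e^{-is\xi},e^{i\xi})$. Along this curve $\Delta$ is a sum of four exponentials, so it vanishes to order at most three. No mode can therefore serve a much wider band.

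## 4 Model Analysis

### 4.1 Expressiveness

**Theorem 4.1 (oblique lines).** *Let $0<\varepsilon\le\frac12$, $s\in[0,1]$, $L\ge1$ and $\Lambda=Ls(1-s)$. Then*
$$
1+\Lambda^{1/3}\ \lesssim\ N_\varepsilon(T^s)\ \le\ N^c_\varepsilon(T^s)\ \lesssim_\varepsilon\ 1+\Lambda^{1/3}.
$$
*Moreover, for every $\rho>0$ there is $c>0$ such that every sum $K$ of at most $c\Lambda^{1/3}$ modes satisfies $|\langle K,T^s\rangle|\le\rho\|K\|\|T^s\|$.*

**Theorem 4.2 (the price of diagonalization).** *Let $K$ be the kernel of a contractive model of size $d$ with $\|B\|\|C\|\le2$. Then*
$$
N^c_\varepsilon(K)\lesssim_{d,\varepsilon}L^{1/3},
$$
*uniformly over all such models. For $d\ge2$ and $\varepsilon\le\frac12$, one such model has $N_\varepsilon(K)\gtrsim L^{1/3}$ for all $L$.*

Theorem 4.1 is proved in Appendices A and B, and the upper bound of Theorem 4.2 in Appendix C. For its lower bound, take horizontal states $h_1,h_2$ and a vertical state $v$ whose generating functions satisfy
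$$
h_1=zv+u,\qquad h_2=zh_1,\qquad v=wh_2,\qquad y=h_1+\tfrac12(h_2+v).
$$
The system matrix is a permutation, which we pad with zeros to size $d$. The transfer function is $\big(1+\frac12z(1+w)\big)/(1-z^2w)$. Its kernel is exactly $T^{1/2}$, so Theorem 4.1 applies.

**Assumptions.** The lower bound of Theorem 4.1 assumes neither stability nor bounded weights. All our lower bounds use only the recurrence in the interior of the grid. They therefore cover the skip connection of [1], its relaxed first row and column, and added scans from the other three corners. Taking the real part of the output, as in the complex variant of [1], changes the counts by at most a factor of two.

**Comparison with S4ND.** An S4ND kernel with $N$ states per axis has rank at most $N$. The sums of $T^s$ over $j$ equal $1$ and its sums over $n$ are at most $2/s$, so its squared spectral norm is at most $2/s$. Error at most $\frac12$ thus requires $L/2-2N/s\le L/4$, that is, $N\ge sL/8$. The coupled recurrence reduces a linear cost to a cube-root cost.

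### 4.2 Normalization, Real Parameters and Larger Blocks

Let $|A|$ denote the matrix of absolute values of the entries of $A$.

**Theorem 4.3.** *Fix $0<s<1$ and $0<\varepsilon\le\frac12$. For large $L$, the number of summands needed to approximate $T^s$ within $\varepsilon$ satisfies the following bounds, up to factors independent of $L$.*

| | Allowed summands | Lower bound | Upper bound |
|---|---|---|---|
| (a) | modes for which $\lvert A\rvert$ has spectral radius at most $1$ | $L^{1/2}$ | $L^{1/2}$ |
| (b) | real modes | $L^{\alpha}$ for every $\alpha<1$ | $L$ |
| (c) | modes with all $\lvert a_k\rvert\le\frac12$ | $L^{\alpha}$ for every $\alpha<1$ | none claimed |
| (d) | arbitrary models of fixed size $b$, with $s$ irrational | $L^{1/(b^2+2b)}$ | $L^{1/3}$ |

Class (a) contains all modes whose absolute row sums, or absolute column sums, are at most one. Class (c) contains the normalized modes of [1], both real and complex. Row (d) shows that no fixed block size removes the polynomial cost.

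## 5 Limitations

Our results concern linear layers with input-independent parameters, and we report no experiments. We have not optimized the dependence on $\varepsilon$ or $d$, so constants may dominate on small patch grids. Row (b) of Theorem 4.3 determines the exponent but not the exact order. We do not know whether the lower bounds in rows (c) and (d) are tight.

## 6 Conclusions

In two dimensions, diagonalizing a contractive model of fixed size takes order $L^{1/3}$ states in the worst case, and a straight oblique line already needs that many. For lines, damped complex Householder reflections attain the optimal order, while real parameters and normalization by absolute values do not. Whether this advantage carries over to trained models is a question for future work.

## Appendix A. Lower Bounds

Let $0<s<1$ and $T=T^s$. For an array on the grid, put $\hat K=\sum_{n,j<L}K_{n,j}z^nw^j$. We regard polynomials as functions of $x\in\mathbb T^2$ through $(z,w)=(e^{ix_1},e^{ix_2})$, and give $\mathbb T^2$ measure one. Let $\mathbb P$ be the probability measure with density $|\hat T|^2/\|T\|_F^2$.

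### A.1 A test for small correlation

Let $K$ be a sum of $N\ge1$ models of size $b$, with denominators $\Delta_k=\det(I-ZA^{(k)})$. Put $Q=\prod_k\Delta_k$. All numerators and denominators have degree at most $b$ in each variable. Hence
$$
Q\hat K\text{ contains no monomial }z^nw^j\text{ with }bN<n,j<L.\tag{7}
$$
For modes, (7) survives arbitrary changes to the recurrence or the output on the two axes. Indeed, $I-ZA$ applied to the state series is still supported on the axes. Multiplying by the adjugate shows that $\Delta_k$ times the $k$-th kernel series is supported on $\min(n,j)\le1$.

Suppose that the functions $e_k:\mathbb T^2\to[0,\infty]$ are infinite at the zeros of $\Delta_k$, and elsewhere satisfy
$$
\Big|\frac{\Delta_k(x+y)}{\Delta_k(x)}-1\Big|\le\big(1+e_k(x)L|y_1|\big)\big(1+e_k(x)sL|y_2|\big)-1\qquad(y\in[-\pi,\pi]^2).\tag{8}
$$

**Lemma A.1.** *For $\alpha,\rho\in(0,1)$ there is $\eta=\eta(\alpha,\rho)\in(0,1)$ with the following property. Put $E=\{x:\sum_ke_k(x)^\alpha>\eta\}$. If $bN\le\eta sL$ and $\mathbb P(E)\le\rho^2/9$, then $|\langle K,T\rangle|\le\rho\|K\|\|T\|$.*

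*Proof.* Let $\delta=\rho^2/126$, take $\eta\le\delta$, and fix $\beta\in(\alpha,1)$. There is a Gevrey cutoff $g:\mathbb R\to[0,1]$, supported in $[\delta,1-\delta]$ and equal to $1$ on $[2\delta,1-2\delta]$, with $|\hat g(u)|\lesssim e^{-|u|^\beta}$ [8, Ch. 1]. Set $W_{n,j}=g(n/L)\,g(j/(sL))$.

Since $sL\ge1/\delta$, we have $|j/(sL)-n/L|\le\delta$ on the support of $T$. So $W=1$ at every nonzero entry of $T$ with $3\delta\le n/L\le1-3\delta$. Therefore
$$
\|(1-W)T\|_F^2\le7\delta L\le(\rho/3)^2\|T\|_F^2 .
$$

Let $\Omega(y)=\exp\big(((L|y_1|)^\alpha+(sL|y_2|)^\alpha)/\alpha\big)$. For $x\notin E$, (8) and $\log(1+v)\le v^\alpha/\alpha$ give
$$
|Q(x+y)/Q(x)-1|\le\Omega(y)^\eta-1\le\eta\,\Omega(y).
$$
By (7), the coefficients of $Q\hat K$ vanish wherever $W\neq0$. Hence $\int\hat W(-y)(Q\hat K)(x+y)\,dy=0$, and for $x\notin E$,
$$
\widehat{WK}(x)=\int\hat W(-y)\Big(1-\frac{Q(x+y)}{Q(x)}\Big)\hat K(x+y)\,dy .
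$$
Poisson summation gives $|\sum_ng(n/\ell)e^{iny}|\le\ell\sum_m|\hat g(\ell(y+2\pi m))|$ for every $\ell>0$. Consequently
$$
\int|\hat W|\,\Omega\le\Big(\int_{\mathbb R}|\hat g(u)|e^{|u|^\alpha/\alpha}du\Big)^2=:M,
$$
where $M$ depends only on $\alpha$ and $\rho$. Young's inequality yields $\|\widehat{WK}\|_{L^2(E^c)}\le M\eta\|K\|_F$.

Write $\langle K,T\rangle=\langle K,(1-W)T\rangle+\langle WK,T\rangle$, and split the last term by Parseval over $E^c$ and $E$. This gives
$$
|\langle K,T\rangle|\le\big(\rho/3+M\eta+\mathbb P(E)^{1/2}\big)\|K\|\|T\|.
$$
It remains to take $\eta\le\rho/(3M)$. ∎

### A.2 Measuring the exceptional set

The Fourier transform of $\psi$ is $\hat\psi(\xi)=(\sin(\xi/2)/(\xi/2))^2$. By Poisson summation,
$$
\hat T(x)=\sum_{m\in\mathbb Z}\hat\psi(x_2+2\pi m)\sum_{n<L}e^{in(x_1+s(x_2+2\pi m))}.
$$
Let $F_L(u)=|\sum_{n<L}e^{inu}|^2/(2\pi L)$ be the Fejér probability density, and let
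$$
E_{u,m}=\{\xi:\ |\xi-2\pi m|\le\pi,\ (u-s\xi,\xi)\in E\}.
$$
Minkowski's inequality gives
$$
\mathbb P(E)^{1/2}\lesssim\sum_m\frac1{1+m^2}\Big(\int_{-\pi}^{\pi}F_L(u)\,|E_{u,m}|\,du\Big)^{1/2}.\tag{9}
$$

**Lemma A.2.** *Let $r\geq1$ and $f\in C^{r+1}(I)$, where $|I|\le2\pi$. Suppose that $J=\max_{0\le l\le r}|f^{(l)}|$ is positive and $|f^{(r+1)}|\le MJ$ on $I$. If $0\le e\le MJ/(H|f|)$ with $H\ge1$, then*
$$
\int_I\min(1,e^\alpha)\lesssim_{r,M,\alpha}\begin{cases}H^{-1/r},&1/r<\alpha<1,\\ H^{-\alpha},&r=1,\ 0<\alpha<1.\end{cases}
$$

*Proof.* We have $|J'|\le\max(1,M)J$ almost everywhere. So $I$ splits into $O(1)$ intervals, on each of which $J\le2J_0$ and $\operatorname{Re}(\zeta f^{(l)})\ge J_0/2$ for some constant $J_0>0$, some $l\le r$ and some $|\zeta|=1$.

The classical sublevel estimate [4] states that a real function with $|g^{(l)}|\ge1$ on an interval, $l\geq1$, satisfies $|\{|g|\le\tau\}|\lesssim_l\tau^{1/l}$. On intervals with $l=0$, the set $\{|f|\le\tau J\}$ is empty for $\tau<1/4$. Thus $|\{|f|\le\tau J\}|\lesssim\min(1,\tau^{1/r})$. The integral in the lemma is therefore at most a constant times $\int_0^1\min\big(1,(Hv^{1/\alpha})^{-1/r}\big)dv$, which gives both bounds. ∎

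### A.3 The lower bound in Theorem 4.1

Let $1\le N\le c\Lambda^{1/3}$, with $c\le1$ to be chosen. For one mode write $\Delta_z=z\partial_z\Delta$, $\Delta_w=w\partial_w\Delta$ and $\Delta_{zw}=zw\partial_z\partial_w\Delta$. Bilinearity gives
$$
\Delta(x+y)=\Delta+(e^{iy_1}-1)\Delta_z+(e^{iy_2}-1)\Delta_w+(e^{iy_1}-1)(e^{iy_2}-1)\Delta_{zw},
$$
with the right side evaluated at $x$. So (8) holds with
$$
e=\max\Big\{\frac{|\Delta_z|}{L|\Delta|},\ \frac{|\Delta_w|}{sL|\Delta|},\ \Big(\frac{|\Delta_{zw}|}{sL^2|\Delta|}\Big)^{1/2}\Big\}.
$$

Fix $u$, and let $f(\xi)$ be the value of $\Delta$ at $x=(u-s\xi,\xi)$. This is a nonzero exponential sum with frequencies $-s,0,1-s,1$. Put $J=\max_{l\le3}|f^{(l)}|$. The fourth-order differential equation satisfied by $f$ gives $|f^{(4)}|\lesssim J$.

For each frequency, the product of its distances to the other three is at least $s(1-s)$. Lagrange interpolation therefore bounds every coefficient of $\Delta$ by $O\big(J(\xi)/(s(1-s))\big)$, at every $\xi$. The same bound follows for $\Delta_z$ and $\Delta_{zw}$. From $f'=i(\Delta_w-s\Delta_z)$ we get the better bound $|\Delta_w|\lesssim J/(1-s)$. Since $J\ge|f|$, these estimates give
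$$
e\lesssim J/(\Lambda|f|)
$$
with an absolute constant.

Apply Lemma A.2 with $r=3$, $\alpha=\frac12$ and $H=\Lambda$. On $E$ we have $\sum_k\min(1,e_k^\alpha)>\eta$, so Markov's inequality gives $|E_{u,m}|\lesssim N\Lambda^{-1/3}/\eta\le c/\eta$. By (9), $\mathbb P(E)\lesssim c/\eta$. Also $N\le N^3\le c^3sL$. For small $c=c(\rho)$, Lemma A.1 applies and proves the correlation bound.

With $\rho=\frac12$ we obtain $\|K-T\|^2\ge\frac34\|T\|^2\ge\frac38>\varepsilon^2$. Finally, at least one mode is needed for every $s\in[0,1]$, since $\|T^s\|>\frac12$. ∎

### A.4 The lower bounds in Theorem 4.3

Constants may now depend on $s$ and $b$. Rescale each $\Delta$ so that its coefficients have $\ell^1$ norm one. Then (8) holds with $e=b/(sL|\Delta|)$, and every derivative of the function $f$ from A.3 is uniformly bounded. If
$$
\max_{0\le l\le r}|f^{(l)}|\gtrsim1\tag{10}
$$
uniformly over the allowed summands, the argument of A.3 applies with $H=L$. It gives $N\gtrsim L^{1/r}$ when $r\ge2$, and $N\gtrsim L^\alpha$ for every $\alpha<1$ when $r=1$.

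In cases (a) and (c), the allowed denominators form a compact set that is invariant under rotations of $z$ and $w$. To prove (10), it is then enough to exclude a zero of order $r+1$ at $u=\xi=0$.

**(a)** The constraint means that $|a_1|,|a_4|\le1$ and $|a_2a_3|\le(1-|a_1|)(1-|a_4|)$. Solving $f(0)=f'(0)=f''(0)=0$ gives $a_1=-a_4=t$ and $\det A=-1$, where $t=(1-s)/(1+s)\in(0,1)$. Then $a_2a_3=1-t^2>(1-t)^2$, which is not allowed. So (10) holds with $r=2$.

**(c)** The equation $f(0)=0$ reads $(1-a_1)(1-a_4)=a_2a_3$. It forces $a_1=a_4=\frac12$ and $a_2a_3=\frac14$. Then $f$ is proportional to $2-e^{-is\xi}-e^{i\xi}$, whose zero at $0$ is simple. So (10) holds with $r=1$.

**(d)** The $(b+1)^2$ frequencies $l-sk$, $0\le k,l\le b$, are distinct. Inverting their Vandermonde matrix gives (10) with $r=b^2+2b$.

**(b)** Let $\lambda_\pm=(1\pm s)/2$. At $u=0$, the real part of $e^{-i\lambda_-\xi}f$ is a real combination of $\cos\lambda_\pm\xi$. Its imaginary part is a real combination of $\sin\lambda_\pm\xi$. At least one of the two combinations is nontrivial. A double zero of $f$ must therefore be a zero of the Wronskian of the two cosines or of the two sines. Both Wronskians are nonzero entire functions.

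In (9), discard the terms with large $|m|$. In the remaining terms, discard small open neighborhoods of the finitely many Wronskian zeros. The discarded contribution can be made arbitrarily small, independently of $K$ and $L$. By compactness, (10) holds with $r=1$ on the remaining intervals for all $|u|\le u_0$, for some $u_0>0$. The mass of $F_L$ outside $[-u_0,u_0]$ tends to zero, so the argument concludes as before. ∎

## Appendix B. Upper Bounds for Lines

Consider a family of arrays, each with its own grid size $L$ and a budget $m\ge1$. We say that the family *has cost* $m$ if its members have bounded norm and, for every $\varepsilon>0$, satisfy $N_\varepsilon^c(K)\le c_\varepsilon m$ with $c_\varepsilon$ uniform over the family.

**Lemma B.1.** *Cost $m$ is preserved by:*

1. *transposition, and linear combinations with boundedly many terms and bounded coefficients;*
2. *averaging members with the same $L$ and $m$ against a probability measure;*
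3. *entrywise multiplication by $G(n/L,j/L)$, for a fixed continuous $G$ on $[0,1]^2$;*
4. *uniform limits: a family that lies within every distance $\eta>0$ of some family of cost $m$ has cost $m$.*

*Proof.* Parts 1 and 4 are immediate. For part 2, the mean of $k$ independent samples of a random array $X$ has mean squared error at most $\mathbb E\|X\|^2/k$. So $O(\varepsilon^{-2})$ members suffice, and part 1 applies. For part 3, approximate $G$ uniformly by a polynomial in $e^{-n/L}$ and $e^{-j/L}$. Each monomial multiplies the rows of $A$ by numbers in $(0,1]$, which preserves contractivity. ∎

**Lemma B.2.** *Fix $M\ge1$. Let $I$ be a closed interval with $|I|\le1$, and let $a:I\to\mathbb C$ have supremum and total variation at most $M$. Let $\varphi\in C^3(I)$ be real, and suppose that for some $\sigma\in[0,M]$,*
$$
\sigma/M\le|\varphi'|\le\sigma,\qquad|\varphi''|,|\varphi'''|\le M\sigma .
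$$
*Put $\gamma=\sup_I\big(|\varphi'(1-\varphi')|+|\varphi''|+|\varphi'''|\big)$. Then the arrays*
$$
E_{n,j}=\frac1{2\pi}\int_Ia(\xi)e^{i(n\varphi(\xi)-j\xi)}d\xi
$$
*have cost $1+(L\gamma)^{1/3}$.*

*Proof.* By Parseval, all slices of $E$ are bounded in $\ell^2$. Fix $\eta\in(0,1)$ and a large $S=S(\eta,M)\ge\eta^{-2}$. By Lemma B.1(4), it suffices to find an approximation of the stated cost within $O(\sqrt\eta)$. Write $t=n/L$.

**Case 1: $L\sigma\le S$.** Fix $\xi_0\in I$ and write $E_{n,j}=e^{in\varphi(\xi_0)}g_j(t)$. Here $g_j(t)$ is the $j$-th Fourier coefficient of $ae^{itL(\varphi-\varphi(\xi_0))}$. This function has variation $O(S)$, so $|g_j(t)|\lesssim S/(1+j)$. The map $t\mapsto(g_j(t))_{j\ge0}$ is $O(S)$-Lipschitz into $\ell^2$.

These maps therefore lie in one compact subset of $C([0,1];\ell^2)$. The maps $t\mapsto(e^{-kt}\lambda^j)_j$, with $k\ge1$ and $0<\lambda<1$, span a dense subspace. By compactness, the span of one finite set of them approximates all our maps within $\eta$. By (2), boundedly many contractive modes suffice.

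**Case 2: $L\sigma>S$ and $\varphi'<0$.** The phase $\Phi=n\varphi-j\xi$ satisfies $|\Phi'|\ge n\sigma/M+j$ and $|\Phi''|\le M^2|\Phi'|$. Integration by parts gives $|E_{n,j}|\lesssim1/(n\sigma+j)$. Slices with $n\sigma\ge\sqrt S$ thus have squared norm $O(S^{-1/2})$ on $j\ge0$. There are at most $1+L/\sqrt S$ other slices, and $L>S/M$. Hence $\|E\|^2\lesssim S^{-1/2}\le\eta$, and the zero array suffices.

**Case 3: $L\sigma>S$ and $\varphi'>0$.** Set $\omega=\eta(1+L\gamma)^{-1/3}$. For $\xi\in I$, take the mode (3) with
$$
p=\varphi'(\xi),\qquad q=-\frac{\varphi''(\xi)}{2p},\qquad h=\frac1{L\omega^2p}.
$$
Both $p$ and $q$ are bounded in terms of $M$. Since $\gamma\lesssim\sigma$, we have $L\omega^2p\gtrsim\eta^2S^{1/3}$, so $h\le1$ for large $S$. In particular $1/L\lesssim\omega$.

Multiply the rows of $A$ by $e^{i\varphi(\xi)}$ and $e^{-i\xi}$. This gives a contractive mode $G^\xi$ whose $n$-th slice has Fourier series $\mu_\xi(\theta)^n$, where $\mu_\xi(\theta)=e^{i\varphi(\xi)}\nu(e^{i(\theta-\xi)})$. Define
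$$
V=\frac1{\sqrt\pi\,\omega}\int_Ia(\xi)\,G^\xi\,d\xi .
$$

We first compare $\sqrt t\,V$ with $E$. Extend $a$ by zero, and extend $\varphi$ by its cubic Taylor polynomials at the endpoints of $I$. Let $\theta$ range over the period centered on $I$, so that $x=\theta-\xi$ satisfies $|x|\le4$. For some $c\in(0,1]$,
$$
\big|\mu_\xi(\theta)^n-e^{in\varphi(\theta)-tx^2/\omega^2}\big|\lesssim\big(t(L\gamma+\omega^{-2})|x|^3+|x|\big)e^{-ctx^2/\omega^2}.\tag{11}
$$
For $|x|\le x_0$, this follows from (5), (6), Taylor's theorem, and $|e^u-e^v|\le|u-v|\max(|e^u|,|e^v|)$. For $|x|>x_0$, bound the two terms separately, using (5).

Let $n\ge1$. Multiplying (11) by $\sqrt t\,|a(\xi)|/(\sqrt\pi\omega)$ and integrating in $\xi$ gives $O\big((L\gamma\omega^3+\omega)/\sqrt t\big)$. Since $a$ has bounded variation, convolving it with the probability density $\sqrt t\,e^{-tx^2/\omega^2}/(\sqrt\pi\omega)$ changes it by $O(\omega/\sqrt t)$ in $L^1$.

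So the Fourier series of the $n$-th slice of $\sqrt t\,V$ is within $O\big((L\gamma\omega^3+\omega)/\sqrt t\big)$ of $ae^{in\varphi}$ in $L^1$. Both functions are uniformly bounded, the first by (5). The same estimate therefore holds for their squared $L^2$ distance. The slice $n=0$ contributes $O(1/L)$ to the squared norm. Averaging over $n$ gives
$$
\|\sqrt t\,V-E\|^2\lesssim L\gamma\omega^3+\omega\lesssim\eta.\tag{12}
$$

We now count modes. By (5),
$$
\|G^\xi\|^2\lesssim L^{-1}\Big(1+\sum_{1\le n<L}\omega\sqrt{L/n}\Big)\lesssim\omega .
$$
Thus $V$ is an average of single modes of squared norm $O(1/\omega)$. Sampling as in Lemma B.1 gives $N^c_\varepsilon(V)\lesssim1/(\omega\varepsilon^2)$ for $\varepsilon\le1$.

The array $(1-e^{-t})V$ needs at most twice as many modes. It has bounded norm because $1-e^{-t}\le\sqrt t$. It therefore has cost $1/\omega$. Multiplying by the continuous function $\min(1,t/\eta)\sqrt t/(1-e^{-t})$ shows that $\min(1,t/\eta)\sqrt t\,V$ has cost $1/\omega$ as well. The slices of $\sqrt t\,V$ are bounded, so by (12) this last array is within $O(\sqrt\eta)$ of $E$. ∎

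**The upper bound in Theorem 4.1.** Fourier inversion gives
$$
T^s_{n,j}=\frac1{2\pi}\int_{\mathbb R}\hat\psi(\xi)e^{i(ns\xi-j\xi)}d\xi .\tag{13}
$$
The part of the integral over $[k,k+1]$ has norm $O(1/(1+k^2))$. It satisfies Lemma B.2 with $\sigma=s$, $\gamma=s(1-s)$ and an absolute $M$. Parts 1 and 4 of Lemma B.1 finish the proof. ∎

**The upper bounds in Theorem 4.3.** Row (d) follows from Theorem 4.1.

For (a), repeat Case 3 on the pieces of (13), with $h=(1+s)/2$ and $\omega=(Lsh)^{-1/2}$. The error $L\gamma\omega^3+\omega$ in (12) tends to zero. The matrix (3) becomes
$$
\frac1{1+s}\begin{pmatrix}1&\sqrt s\\\sqrt s&s\end{pmatrix},
$$
which is nonnegative with spectral radius one. The construction only multiplies its rows by numbers of modulus at most one. So it stays in class (a), and it uses $O_\varepsilon(1/\omega)=O_{s,\varepsilon}(\sqrt L)$ modes.

For (b), truncate (13) to $|\xi|\le R=R(\varepsilon)$, with error at most $\varepsilon/2$. The result is $\psi_R(j-sn)$, where $\psi_R$ is real and $|\psi_R^{(k)}|\le R^k$. Its Taylor polynomial of degree $m=\lceil8RL\rceil$ has exponentially small error on $[-L,L]$. Replace the variable $x$ of this polynomial by $(e^{\tau x}-1)/\tau$, with $\tau$ sufficiently small. We obtain a real combination of the $m+1$ arrays $e^{k\tau(j-sn)}$, each a real mode by (2). ∎

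## Appendix C. Diagonalizing a Dense Model

Constants in this appendix may depend on $d$, but not on $A,B,C$ or $L$.

Call a function of $\theta\in[-\pi,\pi]$ *tame* if its real and imaginary parts are semialgebraic functions of $x=\tan(\theta/4)$, described by $O(1)$ polynomials of degree $O(1)$ with arbitrary real coefficients. We use two standard consequences of quantifier elimination and cell decomposition [2]:

- A function defined from tame functions by a fixed first-order formula is tame. This includes the derivative, set to zero where it does not exist.
- Apart from $O(1)$ points, the domain of a real tame function $f$ splits into $O(1)$ intervals. On each of them $f$ is smooth, monotone and of constant sign, and satisfies a nonzero polynomial equation $P(x,f)=0$ of degree $O(1)$.

In particular, a bounded tame function has bounded variation.

**Lemma C.1.** *Let $f$ be real and tame, and let $\eta>0$. Outside a set of measure $O(\eta)$, the domain splits into $O(1)$ intervals on each of which*
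$$
\sup(|f|+|f'|+|f''|)\lesssim_\eta\inf|f| .
$$

*Proof.* It suffices to work in the variable $x$, on one of the intervals above where $f\ne0$. We may take $P(x,y)=\sum_kP_k(x)y^k$ squarefree, with $P_0\not\equiv0$. Remove the $\eta$-neighborhoods of the endpoints, and of the real parts of all zeros of the discriminant and of the nonzero $P_k$.

Let $D$ be the complex $\eta/2$-neighborhood of a remaining interval. Then $f$ extends holomorphically to $D$, without zeros. Each nonzero $|P_k|$ is constant on $D$ up to a factor $O_\eta(1)$, since its roots stay at distance at least $\eta/2$ from $D$.

At every point of $D$, the equation $P(x,f)=0$ forces the two largest terms $|P_kf^k|$ to agree up to a factor $O(1)$. Hence $\log|f|$ always lies within $O_\eta(1)$ of one of $O(1)$ constants. As $D$ is connected, $\log|f|$ has oscillation $O_\eta(1)$ on $D$. Cauchy's estimates complete the proof. ∎

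**Proof of the upper bound in Theorem 4.2.**

*Step 1: the spectrum lies near finitely many curves.* Let $U(\theta)=\operatorname{diag}(I,e^{i\theta}I)A$. For $|\zeta|=1$ define
$$
X=\big(I-e^{-1/L}\bar\zeta\,U(\theta)\big)^{-1},\qquad F(\zeta,\theta)=CXB .
$$
By (1),
$$
K'_{n,j}:=e^{-(n+j)/L}K_{n,j}=\frac1{4\pi^2}\iint F(e^{i\beta},\theta)\,e^{i(n+j)\beta-ij\theta}\,d\beta\,d\theta .
$$
By Lemma B.1(3), it suffices to show that $K'$ has cost $L^{1/3}$.

Order the eigenvalues $\lambda_1,\dots,\lambda_{2d}$ of $U(\theta)$ lexicographically. Put $\zeta_k=\lambda_k/|\lambda_k|$, with $\zeta_k=1$ if $\lambda_k=0$. These functions are tame.

We bound $X$ by the argument of [5]. Since $U$ is a contraction, $\|X\|\le2L$ and $X+X^*\ge0$. In an orthonormal basis in which $U$ is triangular, this positivity bounds every entry of $X$ by twice the largest modulus of a diagonal entry. Moreover, $|\zeta-r\zeta_k|\ge\frac12|\zeta-\zeta_k|$ for $0\le r\le1$. Hence
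$$
|F(\zeta,\theta)|\lesssim\min\Big(L,\ \frac1{\min_k|\zeta-\zeta_k(\theta)|}\Big).\tag{14}
$$

Assign each $\zeta$ to its nearest $\zeta_k(\theta)$, breaking ties by the least index. For $|u|\le\pi L$, let $a_{k,u}(\theta)=L^{-1}F(\zeta_ke^{iu/L},\theta)$ if $\zeta_ke^{iu/L}$ is assigned to $k$, and let it be zero otherwise. This function is tame, because $L^{-1}$, $e^{-1/L}$ and $e^{iu/L}$ enter only as coefficients. By (14), $|a_{k,u}|\lesssim1/(1+|u|)$. We have
$$
K'_{n,j}=\frac1{2\pi}\sum_k\int_{-\pi L}^{\pi L}e^{iu(n+j)/L}E^{k,u}_{n,j}\,du,\qquad
E^{k,u}_{n,j}=\frac1{2\pi}\int_{-\pi}^{\pi}a_{k,u}(\theta)\,\zeta_k(\theta)^{n+j}e^{-ij\theta}d\theta .
$$

By Parseval in $(\beta,\theta)$, the part with $|u|>R$ has squared Frobenius norm $O(L/R)$, and so has norm $O(R^{-1/2})$. The factor $e^{iu(n+j)/L}$ only multiplies system matrices by a phase. By parts 1, 2 and 4 of Lemma B.1, it remains to show that the family $E^{k,u}$ has cost $L^{1/3}$.

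*Step 2: each curve satisfies Lemma B.2.* Parseval on each antidiagonal $n+j=\text{const}$ shows that $\|E^{k,u}\|\lesssim1$. It also shows that deleting a set of $\theta$ of measure $O(\eta)$ changes $E^{k,u}$ by $O(\sqrt\eta)$.

Write $\zeta_k=e^{i\beta(\theta)}$ with $\beta\in(-\pi,\pi]$. The function $\beta$ is smooth on $O(1)$ intervals, and $\beta'=-i\zeta_k'/\zeta_k$ is tame. Apply Lemma C.1 to both $\beta'$ and $1-\beta'$, and discard the intervals shorter than $\eta$. On each remaining interval $\eta\inf|\beta'|\le2\pi$, so $\sup|\beta'|\lesssim_\eta1$. Split once more, according to whether $\beta'\le\frac12$.

On an interval where $\beta'\le\frac12$, substitute $\xi=\theta-\beta(\theta)$ and $\varphi(\xi)=\beta(\theta)$. The phase becomes $n\varphi(\xi)-j\xi$, and
$$
\varphi'=\frac{\beta'}{1-\beta'},\qquad\varphi''=\frac{\beta''}{(1-\beta')^3},\qquad\varphi'''=\frac{\beta'''}{(1-\beta')^4}+\frac{3\beta''^2}{(1-\beta')^5}.
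$$
The new amplitude $a_{k,u}/(1-\beta')$ has supremum and variation $O_\eta(1)$. Cut the range of $\xi$ into $O(1)$ intervals of length at most one. On each of them Lemma B.2 applies, with $M$ and $\gamma$ both $O_\eta(1)$. These pieces have cost $L^{1/3}$.

On an interval where $\beta'>\frac12$, put $\tilde\theta=-\theta$ and $\tilde\beta(\tilde\theta)=\beta(\theta)-\theta$. The phase becomes $(n+j)\tilde\beta-n\tilde\theta$, with $\tilde\beta'=1-\beta'<\frac12$. This is the previous case with $n$ and $j$ exchanged.

Thus, for every $\eta$, the family $E^{k,u}$ lies within $O(\sqrt\eta)$ of a family of cost $L^{1/3}$. Lemma B.1(4) completes the proof. ∎
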